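# Objective Bayesian Nets in Polynomial Time for Datasets of Bounded Effective Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent datasets on overlapping sets of variables determine a unique probability function of maximum entropy. The algorithm OBN-cDS of Landes and Williamson (2022) seeks a Bayesian net for this function by joining the graphs of the individual datasets. We observe that its correctness theorem fails as stated, and we prove a stronger guarantee for a new algorithm, OBN-flow. This algorithm needs no graph and is correct, to any prescribed accuracy $\varepsilon$, on every consistent input. It takes time $L^{O(k)}\mathrm{poly}(\log(1/\varepsilon))$, where $L$ is the input length and $k$ is the *effective width*: the least width of a junction tree whose share of the evidence already determines the answer. Neither $k$ nor the tree needs to be known. Datasets may have arbitrarily many variables and zero frequencies, and the net may use auxiliary variables. We also show that (i) small marginals can be approximated when a narrow tree is only nearly sufficient; (ii) for a positive maximum entropy function, one can obtain a net of optimal treewidth without auxiliary variables; and (iii) positivity cannot be dropped from (ii) unless NP = RP.

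## 1. Introduction

Studies of one population seldom measure the same variables. One may record genetic markers and outcomes, a second outcomes and treatments, and a third treatments and markers. Questions that involve all three kinds of variable call for a joint model, which the data do not fix. How should such a model be chosen, and when can it be computed?

Objective Bayesianism answers the first question: among the probability functions that match the measured frequencies, choose the one with greatest entropy, $P^\dagger$ (Jaynes, 1957; Williamson, 2005). A Bayesian net that represents $P^\dagger$ is an *objective Bayesian net*, or OBN. Landes and Williamson (2022) address the second question. Their algorithm OBN-cDS learns a graph from each dataset, triangulates the union of these graphs, and maximises entropy over the parameters of the resulting net. Their main theorem (Theorem 10, resting on Theorem 3) asserts that the output represents $P^\dagger$ whenever the learned graphs are correct.

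Three difficulties remain. The union of the graphs may omit edges that $P^\dagger$ needs, so the theorem is false as stated (Example 2). The union may also be complete when $P^\dagger$ has a very sparse net. Finally, the optimisation problem need not be convex in the parameters of the net, and no bound is given on the time needed to solve it.

We resolve these difficulties in the same setting of discrete variables and consistent datasets. Our main result, Theorem 13, says that the cost of finding $P^\dagger$ is governed by the *best* junction tree on which the data could be fitted, even though that tree is unknown. In particular, suppose that some triangulated graph with bounded cliques would lead the optimisation step of OBN-cDS to the right answer. Then our algorithm finds that answer in polynomial time. The same holds when the cliques are large but each is the union of the variable sets of boundedly many datasets.

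Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 bounds its running time. Section 5 treats positive distributions and shows why they are special. The longer proofs are in the appendices.

The paper contributes (a) a correctness theorem with no hypothesis beyond consistency, (b) a running time that adapts to the unknown effective width and is polynomial in the number of digits of accuracy, (c) nets of optimal treewidth in the positive case, and (d) a hardness result marking the limit of (c).

## 2. Related Work

Three lines of research bear directly on our result.

The first computes maximum entropy functions on a known structure. Junction tree implementations of iterative fitting (Jiroušek and Přeučil, 1995; Malvestuto, 2010) use a tree that covers every dataset. They thus work with the graph $\mathcal F$ in which jointly measured variables are adjacent. The treewidth of $\mathcal F$ remains a bottleneck in current applications (Fuentes et al., 2026). Straszak and Vishnoi (2019) obtain high accuracy in polynomial time under a condition on facets, but they need a counting oracle for the whole exponential family. Our guarantee applies even if $\mathcal F$ is complete, when this counting problem is in general intractable.

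The second learns an unknown structure of low treewidth. Chow and Liu (1968) solve the problem for trees, whereas the best fit of larger treewidth is NP-hard to find (Srebro, 2003). Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) give polynomial algorithms when the target itself has bounded treewidth. They need its marginals on sets of the algorithm's choosing. In data integration most of these marginals are unmeasured, and finding them is the central problem. Our second step adapts their methods, notably Chechetka and Guestrin's bound on the dependence between large sets in terms of small ones. It also uses the balanced separators of Robertson and Seymour (1986). Measuring a clique by the number of relations that make it up goes back to Chekuri and Rajaraman (2000).

The third bounds joint entropy by local entropies. Wainwright et al. (2005) and Globerson and Jaakkola (2007) optimise concave bounds of this kind over locally consistent tables. Im et al. (2025) bound the size of database queries by a linear programme that buys enough capacity to send a unit flow from the empty set to each variable. We borrow that construction and apply it with larger conditioning sets. What we add is that maximising such a bound recovers unmeasured marginals of $P^\dagger$, together with a way to turn them into a net and to certify it.

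Other work has neighbouring aims. Recovering a general graphical model from its sufficient statistics is hard (Bresler et al., 2014; Montanari, 2015). Jayakumar et al. (2026) avoid this for Ising models by using statistics whose order grows with the interaction strength. Johnson et al. (2007) obtain sparse models by relaxing the marginal constraints, which is tractable when the relaxation yields a thin graph. Keret et al. (2026) reconstruct a global graph from overlapping sources by integer programming, under a faithfulness assumption. None of these gives our guarantee for $P^\dagger$.

## 3. The General Algorithm OBN-flow

### 3.1 Notation and Motivation

**Definition 1 (Datasets).** Let $V$ be a set of $n\ge2$ variables, each with a finite list of at least two values. For $i=1,\dots,h$, dataset $DS_i$ measures $V_i\subseteq V$, and $\bigcup_iV_i=V$. Its distribution $P_i^*$ is given by listing its *rows*, the assignments of positive frequency, with their rational frequencies. The datasets are *consistent* if some probability function on $V$ has all the $P_i^*$ as marginals. The one with greatest entropy is $P^\dagger$. The input length is $L$; it exceeds both $n$ and the total number of rows.

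We write $P_S$ for a marginal, $H_P(S\mid T)=H_P(S\cup T)-H_P(T)$ for conditional entropy, $I_P$ for mutual information, and $\|P-Q\|$ for total variation distance. Logarithms are natural. The *treewidth* of a Bayesian net is that of its moral graph.

We use two standard inequalities (Csiszár, 1975; Cover and Thomas, 2006). If $P$ maximises entropy on a convex set containing $Q$, then Pinsker's inequality and the Pythagorean inequality give

$$2\|Q-P\|^2\le \mathrm{KL}(Q\|P)\le H(P)-H(Q).\tag{1}$$

For probability functions on any subset of $V$,

$$|H(P)-H(Q)|\le 2L\sqrt{\|P-Q\|}.\tag{2}$$

Indeed, there are at most $e^L$ assignments. With $\eta=\|P-Q\|$, Fano's inequality for an optimal coupling therefore gives the bound $L\eta+2\sqrt\eta$.

We first show that the graphs of the datasets cannot simply be joined.

**Example 2 (A Missing Edge).** Let $v_1,v_2,v_3$ take values $x_1,x_2,x_3\in\{-1,1\}$. Let the datasets be the three pair marginals of

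$$P(x)=\tfrac18\left(1+\tfrac13x_1x_2+\tfrac13x_2x_3\right).$$

The variables $v_1,v_3$ are independent, and the other two pairs are dependent. The union of the three graphs is the path $v_1-v_2-v_3$, so OBN-cDS makes $v_1$ and $v_3$ independent given $v_2$. Together with the two dependent pair marginals, this forces $E[x_1x_3]=1/9$. But the remaining dataset has $E[x_1x_3]=0$.

Thus Theorems 3 and 10 of Landes and Williamson (2022) fail as stated. The gap lies in their Appendix A, in the passage from $\mathcal F$ to the union of the learned graphs.

To describe the structure that does matter, we measure sets of variables in units that may be larger than single variables.

**Definition 3 (Panels).** Fix, as part of the input, a list of $a$ non-empty sets called *panels*. Each is contained in some $V_i$, and every singleton is a panel. By default, the panels are the singletons and the sets $V_i$. An assignment to a panel is *observed* if it has positive frequency. Let $N$ be the largest number of observed assignments to a panel. A *$k$-union* is a union of at most $k$ panels, possibly empty.

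**Definition 4 (Effective Width).** A *junction sequence* is a list $\mathcal C=(C_1,\dots,C_m)$ of sets with union $V$ such that:

- each $C_t$ contains a variable that is in no earlier set, so that $m\le n$;
- for $t>1$, the set $E_t=C_t\cap(C_1\cup\dots\cup C_{t-1})$ lies in some $C_{s(t)}$ with $s(t)<t$.

Put $E_1=\emptyset$. Let $P^{\mathcal C}$ maximise entropy subject to agreeing with $P_i^*$ on $C_t\cap V_i$, for all $i,t$. Define

$$\Delta_k=\min\{H(P^{\mathcal C})-H(P^\dagger):\ \mathcal C\text{ is a junction sequence of $k$-unions}\}.$$

The *effective width* $k^\dagger$ is the least $k\geq1$ with $\Delta_k=0$.

Since $P^\dagger$ satisfies the constraints that define $P^{\mathcal C}$, we have $\Delta_k\ge0$. Equality holds exactly when $P^{\mathcal C}=P^\dagger$ for some such $\mathcal C$. Taking $\mathcal C=(V)$ shows that $k^\dagger\le n$. Note that a dataset need not be contained in any $C_t$.

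The following construction is classical (see Lauritzen, 1996).

**Lemma 5 (Gluing).** *Let $\mathcal C$ be a junction sequence and $B\subseteq V$. Suppose that probability functions $\mu_{B\cup C_t}$ agree on their overlaps. Then some probability function $\mu^B$ on $V$ has these marginals and satisfies*

$$H(\mu^B)=H_\mu(B)+\sum_tH_\mu(C_t\mid B\cup E_t).\tag{3}$$

*No function with these marginals has greater entropy.*

**Proof:** Draw $B$ from $\mu_B$. Then, for $t=1,\dots,m$, draw the new variables of $C_t$ from their conditional distribution given $B\cup E_t$. By induction, $B\cup E_t$ already has the prescribed marginal, and hence so does $B\cup C_t$. The chain rule gives (3). For any other function with these marginals, the chain rule gives (3) as an upper bound, because conditioning reduces entropy. ■

Apply this to the marginals of $R=P^{\mathcal C}$. The glued function meets the constraints defining $R$ and has at least as much entropy, so it equals $R$. Hence

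$$H_R(V\mid B)=\sum_t\big(H_R(C_t\mid B)-H_R(E_t\mid B)\big)\quad\text{for every }B\subseteq V.\tag{4}$$

The case $B=\emptyset$ also shows that $R$ factorises over the graph $\mathcal G_{\mathcal C}$ formed by making each $C_t$ complete. Separation in this graph therefore implies conditional independence under $R$ (Lauritzen, 1996, Proposition 3.8).

**Proposition 6 (Comparison with Earlier Methods).**

*(i) If OBN-cDS, optimising exactly, outputs $P^\dagger$ from a triangulated graph with cliques of size at most $k$, then $k^\dagger\le k$.*

*(ii) $k^\dagger$ is at most one more than the treewidth of $\mathcal F$.*

*(iii) With the default panels, $k^\dagger\le h$. Moreover, $k^\dagger=1$ if the datasets are centred, that is, if one of them measures every variable that is measured more than once.*

**Proof:** (i) Let $\mathcal C$ list the cliques in the order used by OBN-cDS. Its Step 5 maximises entropy over functions that factorise over $\mathcal G_{\mathcal C}$. For each $v\in V_i$, it requires agreement with $P_i^*$ on $v$ together with the parents of $v$ in $V_i$. (Copying a conditional probability from a dataset has the same effect, by induction along the net.) Each such set lies in a clique. Conversely, each non-empty $C_t\cap V_i$ consists of its last variable and some parents of that variable. So the output is $P^{\mathcal C}$.

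(ii) Each $V_i$ lies in a bag of any tree decomposition of $\mathcal F$. List the bags outwards from a root, omitting those with no new variable.

(iii) For the first claim take $\mathcal C=(V)$. For the second, list the central dataset and then each dataset that adds a variable. ■

**Example 7 (Wide Datasets with Dense Overlaps).** Take $m\ge3$ disjoint modules $M_1,\dots,M_m$, arranged in a ring. Each consists of $q\ge2$ binary variables, exactly one of which equals 1. Let $P(x)$ be proportional to $2^{r(x)}$, where $r(x)$ counts the neighbouring pairs of modules that show the same pattern. For every pair of modules, take its marginal as a dataset.

Any $Q$ that matches the neighbouring pairs satisfies $H(Q)\le E_Q[-\log P]=H(P)$. Hence $P^\dagger=P=P^{\mathcal C}$ for $C_t=M_1\cup M_{t+1}\cup M_{t+2}$, $1\le t\le m-2$. With the default panels, $k^\dagger\le2$.

Yet $\mathcal F$ is complete, so a junction tree covering the datasets needs a table with $q^m$ positive entries. Also, two variables in a module are dependent given all the others, so every OBN on $V$ has treewidth at least $q-1$. The effective width stays bounded if the ring is replaced by any graph of bounded treewidth, with arbitrary positive rational edge potentials.

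### 3.2 Overview of OBN-flow

OBN-cDS finds a structure and then its probabilities. We reverse the order, computing local probabilities first and reading the structure from them.

The values of $P^\dagger$ can be irrational, so we fix an accuracy $\varepsilon\in(0,1)$, which we may take to be a power of $1/2$. Put

$$\omega=\left(\frac{\varepsilon^4}{128\,L^6\,L!}\right)^2,\qquad \delta=\left(\frac{\omega}{2L}\right)^4.\tag{5}$$

Both numbers have $O(L\log L+\log(1/\varepsilon))$ bits.

**Pseudo Code of OBN-flow.**

> **Input:** consistent datasets, panels, and $\varepsilon$.
>
> For $k=1,2,\dots$:
>
> 1) Compute tables on all $(4k+2)$-unions that maximise a concave entropy bound to within $\delta$.
> 2) Try to assemble a net from the tables. If this fails, pass to the next $k$.
> 3) Test the net against the data and the entropy bound. Stop if it passes.
>
> **Output:** a Bayesian net on $V$ and auxiliary variables.

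### 3.3 OBN-flow in Detail

#### 3.3.1 Determining the Local Tables

**Step 1.** Put $\ell=4k+2$. For an $\ell$-union $S$, let $\Omega_S$ consist of the assignments to $S$ whose restriction to every panel contained in $S$ is observed. If $S$ is a $j$-union, then $|\Omega_S|\le N^j$.

Let $K$ be the polytope of families $\mu=(\mu_S)$, indexed by the $\ell$-unions, such that:

- $\mu_S$ is a probability function on $\Omega_S$;
- $\mu_S$ and $\mu_T$ agree on $S\cap T$;
- $\mu_S$ and $P_i^*$ agree on $S\cap V_i$.

The marginals of $P^\dagger$ form a member of $K$. Other members need not come from any joint distribution. Each does, however, have a well-defined marginal on every subset of an $\ell$-union.

**Definition 8 (Objective Function).** Consider the complete directed graph on the $\ell$-unions. Capacities $c_{S,T}\in[0,1]$ are *spanning* if, for each variable $v$ separately, they admit a unit flow from $\emptyset$ to $\{v\}$. For $\mu\in K$, put

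$$U(\mu)=\min_{c\text{ spanning}}\ \sum_{S\ne T}c_{S,T}\,H_\mu(T\mid S\cap T).$$

Step 1 computes a rational $\mu\in K$ with $U(\mu)\ge\max_KU-\delta$.

**Lemma 9.** *(i) $U$ is non-negative and concave on $K$.*

*(ii) If $\mu$ consists of the marginals of a probability function $P$, then $U(\mu)\ge H(P)$.*

*(iii) If $\mathcal C$ is a junction sequence of $k$-unions and $B$ is a $(3k+2)$-union, then $U(\mu)\le H(\mu^B)$ for every $\mu\in K$.*

**Proof:** (i) Conditional entropy is non-negative and concave in the joint table. Non-negative combinations and minima preserve both properties.

(ii) Enumerate the variables as $v_1,\dots,v_n$ and put

$$\varphi_j(S)=I_P(S;v_j\mid v_1,\dots,v_{j-1}).$$

Each $\varphi_j$ is monotone and vanishes at $\emptyset$. By the chain rule, $\sum_j\varphi_j(S)=H_P(S)$. Let $c$ be spanning, and let $f\le c$ be a unit flow to $\{v_j\}$. Flow conservation and monotonicity give

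$$
\begin{aligned}
H_P(v_j\mid v_1,\dots,v_{j-1})=\varphi_j(\{v_j\})&=\sum_{S\ne T}f_{S,T}\big(\varphi_j(T)-\varphi_j(S)\big)\\
&\le\sum_{S\ne T}c_{S,T}\big(\varphi_j(T)-\varphi_j(S\cap T)\big).
\end{aligned}
$$

Summing over $j$ proves the claim.

(iii) Give capacity 1 to the arcs

$$\emptyset\to B\cup C_1,\qquad B\cup C_{s(t)}\to B\cup C_t\quad(t>1),\qquad B\cup C_t\to\{v\}\quad(v\in C_t),$$

ignoring loops and repetitions, and give capacity 0 to all others. These capacities are spanning. Arcs of the last kind cost nothing. Since $C_{s(t)}\cap C_t=E_t$, the others cost at most the right-hand side of (3). ■

Thus one objective function lies above the true entropy and below the entropy associated with every narrow junction tree. This determines marginals that no dataset has measured.

**Theorem 10 (Accuracy of the Tables).** *For all consistent datasets and every $k$, the output $\mu$ of Step 1 satisfies*

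$$H(P^\dagger)-\delta\le U(\mu)\le H(P^\dagger)+\Delta_k.$$

*Moreover, for every $(3k+2)$-union $B$,*

$$\|\mu_B-P^\dagger_B\|\le\sqrt{2\Delta_k+\delta}.$$

**Proof:** Let $\mathcal C$ attain $\Delta_k$, and put $R=P^{\mathcal C}$. The function $\mu^B$ has marginals $\mu_{C_t}$, so it satisfies the constraints defining $R$. By Lemma 9,

$$H(P^\dagger)-\delta\le U(\mu)\le H(\mu^B)\le H(R)=H(P^\dagger)+\Delta_k.$$

Now (1) gives $\|\mu^B-R\|\le\sqrt{(\Delta_k+\delta)/2}$ and $\|P^\dagger-R\|\le\sqrt{\Delta_k/2}$. These bounds sum to at most $\sqrt{2\Delta_k+\delta}$. Finally, the marginal of $\mu^B$ on $B$ is $\mu_B$. ■

#### 3.3.2 Determining the Net

Fix an ordering of $V$.

**Step 2a (Partitions).** For each $(k+1)$-union $B$, compute a partition $\pi_B$ of $V\setminus B$, starting from singletons.

Consider a $k$-union $S$ and variables $u<v$ in $S\setminus B$ that currently lie in different blocks. Let $Z$ consist of the members of $S$ that precede $u$, together with the members of $S$ that precede $v$ and lie in the block of $v$. Compute $I_\mu(u;v\mid B\cup Z)$ to within $\omega$. If the result exceeds $5\omega$, merge the two blocks. Repeat until no choice of $S,u,v$ causes a merger.

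**Step 2b (Separators).** For a set $\mathcal I$ of panels and $D\subseteq V$, let $\mathcal I_D$ consist of the members of $\mathcal I$ that meet $D$. Compute the largest family $\mathcal W$ of sets of at most $2k+1$ panels with the following property.

> (∗) For each $\mathcal I\in\mathcal W$ and $v\in V$, there is a set $\mathcal J$ of at most $k+1$ panels, with union $B\ni v$, such that $\mathcal I_D\cup\mathcal J\in\mathcal W$ for all $D\in\pi_B$.

To do so, start with all sets of at most $2k+1$ panels and repeatedly delete those that violate (∗). Step 2 fails if $\emptyset\notin\mathcal W$.

**Step 2c (Assembly).** The recursive procedure $\mathrm{Build}(X,W,\mathcal I)$ generates the variables in a non-empty set $X$. Here $\mathcal I\in\mathcal W$, and $W\subseteq\bigcup\mathcal I$ is disjoint from $X$. Each variable in $W$ comes with an existing node that represents it.

1. Pick $v\in X$, and take $\mathcal J$ and $B$ from (∗).
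2. Create a new node for each variable in $B\setminus W$. For a variable in $X$, the node is that variable itself. For any other variable, it is a fresh auxiliary copy.
3. Give each new node, as parents, the representatives of $W$ and the earlier new nodes of this call. Use the chain rule to give the new nodes the joint conditional distribution $\mu(x_{B\setminus W}\mid x_W)$. Undefined conditional distributions are uniform by default and are not stored.
4. For each $D\in\pi_B$ that meets $X$, call $\mathrm{Build}(X\cap D,\ (W\cap D)\cup B,\ \mathcal I_D\cup\mathcal J)$, passing on the representatives used in this call.

The net is the result of $\mathrm{Build}(V,\emptyset,\emptyset)$. Let $Q$ be its marginal on $V$, and put

$$\underline H=\sum_{\text{calls}}H_\mu(X\cap B\mid W).$$

**Proposition 11 (Accuracy of the Net).** *(i) Whenever Step 2 succeeds, $H(Q)\ge\underline H$. The net has a junction tree with at most $n$ cliques, each with at most $n$ nodes and at most $N^{3k+2}$ assignments of positive probability.*

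*(ii) Let $R=P^{\mathcal C}$ for a junction sequence $\mathcal C$ of $k$-unions. Suppose that*

$$\|\mu_S-R_S\|\le\omega\quad\text{and}\quad|H_\mu(S)-H_R(S)|\le\omega$$

*for every subset $S$ of a $(3k+2)$-union. Then Step 2 succeeds, and*

$$\|Q-R\|\le2n^3\sqrt\omega,\qquad\underline H\ge H(R)-6n^5\omega.$$

The proof is in Appendix A.

#### 3.3.3 Certifying the Net

The algorithm does not know $k^\dagger$, so it has to recognise success. Define the discrepancy

$$\rho=\sum_i\ \sum_{r\text{ a row of }DS_i}|Q_{V_i}(r)-P_i^*(r)|.$$

**Lemma 12.** *Some probability function $Q'$ agrees with all the datasets and satisfies $\|Q-Q'\|\le L!\,\rho$.*

This is an explicit case of Hoffman's (1952) error bound. Appendix B gives a proof.

**Step 3.** Compute $\rho$ exactly, and compute $U(\mu)-\underline H$ to within $\omega$. Accept if $L!\,\rho\le\varepsilon^4/(64L^2)$ and the computed difference is at most $\varepsilon^2/8$.

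We can now state the main result.

**Theorem 13 (Correctness and Complexity of OBN-flow).** *For all consistent datasets and every choice of panels, OBN-flow stops in a round $k\le k^\dagger$. It outputs a Bayesian net whose marginal $Q$ on $V$ satisfies*

$$\|Q-P^\dagger\|\le\varepsilon.$$

*The algorithm is deterministic and takes time*

$$(aN)^{O(k^\dagger)}\,\mathrm{poly}\big(L,\log(1/\varepsilon)\big).$$

*The probability under $Q$ of any assignment to any subset of $V$ can be computed exactly within the same bound.*

Since $a,N\le L$, the time is at most $L^{O(k^\dagger)}\mathrm{poly}(\log(1/\varepsilon))$. The bound involves neither the strength of the dependencies nor the smallest positive value of $P^\dagger$.

**Proof:** Suppose that Step 3 accepts in some round. By (5), $\delta\le\omega\le\varepsilon^2/16$. Theorem 10 and Proposition 11(i) give

$$H(P^\dagger)\le U(\mu)+\delta\le\underline H+\varepsilon^2/8+2\omega\le H(Q)+\varepsilon^2/4.$$

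Take $Q'$ from Lemma 12. Then $\|Q-Q'\|\le\varepsilon^4/(64L^2)$, so $H(Q')\ge H(Q)-\varepsilon^2/4$ by (2). Hence $H(P^\dagger)-H(Q')\le\varepsilon^2/2$, and (1) yields $\|Q'-P^\dagger\|\le\varepsilon/2$. It follows that $\|Q-P^\dagger\|\le\varepsilon$.

Now suppose that round $k^\dagger$ is reached. By Theorem 10, the marginals of $\mu$ and $P^\dagger$ on any subset of a $(3k^\dagger+2)$-union are within $\sqrt\delta\le\omega$ of each other. By (2), their entropies are within $2L\delta^{1/4}=\omega$. So Proposition 11(ii) applies with $R=P^\dagger$, and Step 2 succeeds. Furthermore,

$$L!\,\rho\le L!\,L\,\|Q-P^\dagger\|\le 2L^4L!\sqrt\omega=\varepsilon^4/(64L^2).$$

Theorem 10 also gives $U(\mu)\le H(P^\dagger)$. The computed value of $U(\mu)-\underline H$ is therefore at most $7n^5\omega\le\varepsilon^2/8$, and Step 3 accepts.

The time bounds follow from Proposition 14 below. ■

## 4. Computational Considerations

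**Proposition 14.** *Round $k$ takes time $(aN)^{O(k)}\mathrm{poly}(L,\log(1/\varepsilon))$. So does computing the probability of a partial assignment in its net.*

**Proof:** Call a quantity *polynomial* if it obeys this bound.

*Step 1.* The polytope $K$ has polynomially many coordinates and constraints, since an agreement equation is needed only for assignments that occur in one of the two tables concerned. The value $U(\mu)$ is the optimum of a linear programme in the capacities and $n$ flows. Capacities lie in $[0,1]$, so errors in the costs change this value by at most their sum. Thus $U$ can be evaluated at rational points of $K$ to polynomially many bits in polynomial time.

We use the following result of Grötschel et al. (1988, Section 4.3). Given a weak membership oracle for a convex body, an inscribed ball and a circumscribed ball, one can weakly optimise a linear function over the body in oracle-polynomial time. With tolerance $\eta$, the output is within $\eta$ of the body, and its value is at least that of every $\eta$-interior point, less $\eta$.

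By linear programming, find rational coordinates for the affine hull of $K$ and a relative interior point $\mu^0$, all of polynomial bit length. If $K$ is a point, we are done. Otherwise consider, in these coordinates,

$$\widehat K=\{(\mu,y):\mu\in K,\ -1\le y\le U(\mu)\}.$$

By Lemma 9, this body is convex and $0\le U\le L$. It contains a ball about $(\mu^0,-1/2)$ whose radius $r$ has polynomial bit length. To test weak membership, check the linear constraints exactly and then approximate $U$.

Weakly maximise $y$ with tolerance $\eta$. Contraction towards the centre by a factor $1-O(\eta/r)$ moves the output into $\widehat K$. It also moves a true maximiser to an $\eta$-interior point. We thus obtain a rational member of $K$ that is optimal to within $O(\eta+L\eta/r)$. Polynomially many bits of $\eta$ make this at most $\delta$.

*Step 2.* Each partition needs fewer than $n$ mergers, each found by polynomially many tests. Step 2b ranges over $a^{O(k)}$ sets of panels. Step 2c makes at most $n$ calls, each involving a table of polynomial size.

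*Step 3.* The probability of a partial assignment is found by summing from the leaves of the junction tree to its root, using only assignments of positive probability. The product of all denominators in the stored conditional tables is a common denominator, so exact arithmetic needs polynomially many bits. Doing this for each row gives $\rho$. The quantities $U(\mu)$ and $\underline H$ are approximated as in Step 1. ■

## 5. Positive Distributions

In this section the panels are the singletons, and $d$ is the largest arity. Let $w$ be the least treewidth of any Bayesian net on $V$ that represents $P^\dagger$.

### 5.1 Nets of Optimal Treewidth

Suppose that $p=\min_xP^\dagger(x)>0$. By (1), this holds as soon as some positive function agrees with the data.

Choose a reference value 0 for each variable. Möbius inversion gives the usual expansion (Lauritzen, 1996):

$$\log P^\dagger(x)=\sum_{S\subseteq V}\theta_S(x_S),\qquad \theta_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log P^\dagger(x_T,0_{V\setminus T}).\tag{6}$$

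Call a non-empty $S$ *active* if $\theta_S$ is not identically zero. Let $\mathcal G^\dagger$ be the graph formed by making each active set complete.

If $\log P^\dagger$ is written as a sum of functions, every active set lies within the arguments of one of them, since otherwise the alternating sum cancels. By Lagrange multipliers, $\log P^\dagger$ is a sum of functions on the $V_i$. So every active set lies in some $V_i$.

**Proposition 15.** *If $P^\dagger$ is positive, then $k^\dagger-1=w=\mathrm{tw}(\mathcal G^\dagger)$.*

**Proof:** In any OBN, each active set lies in the set formed by some variable and its parents. The moral graph therefore contains $\mathcal G^\dagger$, and $\mathrm{tw}(\mathcal G^\dagger)\le w$. Lemma 5 with $B=\emptyset$ gives $w\le k^\dagger-1$.

Let $\mathcal C$ come from an optimal tree decomposition of $\mathcal G^\dagger$. Every active set lies in some $C_t\cap V_i$, where $P^{\mathcal C}$ and $P^\dagger$ agree. Hence

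$$H(P^{\mathcal C})\le E_{P^{\mathcal C}}[-\log P^\dagger]=H(P^\dagger).$$

This proves $k^\dagger\le\mathrm{tw}(\mathcal G^\dagger)+1$. ■

**Theorem 16 (Optimal Treewidth).** *Suppose that $P^\dagger$ is positive. Given only the datasets and $\varepsilon$, one can compute a Bayesian net on $V$, of treewidth at most $w$, whose distribution $\widetilde P$ satisfies*

$$e^{-\varepsilon}\le\widetilde P(x)/P^\dagger(x)\le e^{\varepsilon}\quad\text{for all }x.$$

*The time taken is $(nd)^{O(w+1)}\mathrm{poly}(L,\log(1/\varepsilon),\log(1/p))$. If $\max|\theta_S|>\varepsilon$ for every active $S$, then the graph of the net is that of an exact OBN of minimum treewidth.*

**Proof:** By positivity, every assignment to $V_i$ is a row. So at most $L$ sets $S$ lie in some $V_i$, and each has at most $L$ subsets. Let $\mathcal X$ be the set of assignments to $V$ that equal 0 outside some $V_i$. Then $|\mathcal X|\le L$.

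Put $\gamma=\varepsilon/(12L^2)$. For $j=1,2,\dots$, run OBN-flow with accuracy at most $\gamma2^{-j}$, until $Q(x)\ge2^{-j}$ for all $x\in\mathcal X$. This happens at the latest when $2^{-j}\le p/2$. At that point $|P^\dagger(x)/Q(x)-1|\le\gamma$ on $\mathcal X$. We can therefore compute $\log P^\dagger$ on $\mathcal X$ to within $3\gamma$. By (6), we obtain each $\theta_S$ with $S$ inside a dataset to within $3L\gamma$.

Discard $S$ if all entries of its estimated table have absolute value at most $3L\gamma$. Every surviving non-empty set is active, and every discarded set has $\max|\theta_S|\le6L\gamma$. Exponentiate the surviving tables, rounding to positive rationals with logarithmic error at most $L\gamma$. The exponents are $O(Lj)$, so these rationals have polynomial length.

Let $\widetilde P$ be the normalised product of these tables. The logarithmic error is at most $6L^2\gamma$ before normalisation, and at most $12L^2\gamma=\varepsilon$ afterwards.

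The surviving sets generate a subgraph of $\mathcal G^\dagger$. An optimal tree decomposition of it has width at most $w$ and can be found in time $n^{O(w+1)}$ (Arnborg et al., 1987). Variable elimination along it turns $\widetilde P$ into the required net. Under the last hypothesis of the theorem no active set is discarded, so $P^\dagger$ factorises over the same net. The time bound follows from Theorem 13 and Proposition 15. ■

### 5.2 The Role of Positivity

When there are zeros, a narrow OBN may exist and still be hard to find. Thus $k^\dagger$ cannot be replaced by $w+1$ in Theorem 13.

**Proposition 17.** *Consider consistent datasets, each measuring two ternary variables, with the promise that $w\le2$. Unless NP = RP, no polynomial-time algorithm always outputs a Bayesian net, even with auxiliary variables, whose marginal on $V$ is within $1/2$ of $P^\dagger$.*

**Proof:** Valiant and Vazirani (1986) give a randomised reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Barbanchon (2004) reduces satisfiability to 3-colourability, preserving the number of solutions when colourings are counted up to the six permutations of the colours.

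Given the resulting graph, take for each edge the uniform distribution on the six ordered pairs of distinct colours. This encoding follows Honeyman et al. (1980).

Suppose the graph is uniquely colourable. A function that agrees with the datasets is supported on its six proper colourings. The colours on any one edge determine the colouring. So exactly one function agrees with the datasets, namely the uniform distribution on these colourings. It has a net of treewidth at most 2, in which the two ends of an edge are the parents of every other variable.

A sample from a net within $1/2$ of this function is a proper colouring with probability at least $1/2$. Run the supposed algorithm with a polynomial time limit, sample from its output, and accept only if the sample is a proper colouring. With repetition, this puts satisfiability in RP. ■

## 6. Concluding Remarks

The maximum entropy function of consistent datasets can be computed in polynomial time whenever some junction tree of bounded width carries enough of the evidence to determine it. The tree need not be known and need not cover the datasets. For positive distributions, every problem that has an OBN of bounded treewidth is tractable, and the optimal treewidth can be attained.

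These results are theoretical. We have not implemented OBN-flow, and its polynomial has high degree. Three questions seem worth pursuing: (i) whether the exponent of $L$ can be made independent of $k^\dagger$ for singleton panels and fixed arity; (ii) whether, in the positive case, bounded in-degree can replace bounded treewidth; and (iii) how to extend the guarantees to inconsistent datasets.

## Appendix A. Proof of Proposition 11

**Part (i).** A call creates the variables in the non-empty set $X\cap B$ and partitions the rest of $X$ among its children. So every variable is created exactly once, and there are at most $n$ calls.

The representatives of $W\cup B$ in a call form a clique. Nodes are passed only from a call to its children, so these cliques form a junction tree. By induction from the root, each clique has distribution $\mu_{W\cup B}$. As $W\cup B$ lies in a $(3k+2)$-union, this distribution has at most $N^{3k+2}$ positive entries.

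Expand $H(Q)$ by the chain rule in the order of the calls. Conditioning each term on all earlier nodes, including the auxiliary ones, can only decrease it. The resulting term is $H_\mu(X\cap B\mid W)$. Hence $H(Q)\ge\underline H$.

**Part (ii).** Entropies and informations without a subscript refer to $R$. Put $\tau=5n^3\omega$.

*The partitions.* Each number computed in Step 2a is within $5\omega$ of $I(u;v\mid B\cup Z)$. If $u$ and $v$ lie in different components of $\mathcal G_{\mathcal C}-B$, this information is zero, and no merger occurs. So every block of $\pi_B$ lies within one component.

For $S\subseteq V$, define

$$T_B(S)=\sum_{D\in\pi_B}H(S\cap D\mid B)-H(S\mid B).$$

This is the divergence, conditional on $B$, of the distribution of $S\setminus B$ from the product of its marginals on the blocks. It is therefore non-negative and monotone in $S$.

Let $S$ be a $k$-union. Write $S_{<v}$ for its members preceding $v$, and $D_v$ for the block of $v$. The chain rule gives

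$$T_B(S)=\sum_{v\in S\setminus B}I\big(v;\,S_{<v}\setminus(D_v\cup B)\ \big|\ B\cup(S_{<v}\cap D_v)\big).$$

Expand each term over the variables $u$ in its second argument, in increasing order. The resulting terms are exactly the quantities $I(u;v\mid B\cup Z)$ tested for the final partition. Each is at most $10\omega$, so $T_B(S)\le5n^2\omega$.

For each block $D$, the chain rule also gives

$$H(D\mid B)\le\sum_t\big(H(C_t\cap D\mid B)-H(E_t\cap D\mid B)\big).$$

Summing over $D$ and subtracting (4), we obtain

$$T_B(V)\le\sum_t\big(T_B(C_t)-T_B(E_t)\big)\le\tau.\tag{7}$$

By subadditivity of entropy, it follows that $I(D;V\setminus D\mid B)\le\tau$ for each block $D$.

*Step 2 succeeds.* Call a panel *good* if it lies in some $C_t$. We show that the family of all sets of at most $2k+1$ good panels has property (∗). This implies $\emptyset\in\mathcal W$.

Form a tree by joining each $t>1$ to $s(t)$. The indices whose sets contain a given variable form a connected subtree. Given $\mathcal I$ and $v$, assign each panel in $\mathcal I$ to an index whose set contains it. Choose a weighted centroid $t$ of the tree. Each subtree left by deleting $t$ then receives at most $\lfloor|\mathcal I|/2\rfloor\le k$ panels.

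Let $\mathcal J$ consist of $\{v\}$ and at most $k$ panels with union $C_t$. All of these are good, and $B=C_t\cup\{v\}$. The variables of any component of $\mathcal G_{\mathcal C}-B$ occur in only one of the remaining subtrees. So the component meets at most $k$ panels of $\mathcal I$, and the same holds for each $D\in\pi_B$. Thus $\mathcal I_D\cup\mathcal J$ consists of at most $2k+1$ good panels.

The rest of the proof holds whichever $\mathcal J$ the algorithm chooses, since (7) holds for every $(k+1)$-union $B$.

*The distance from $R$.* A call and its descendants define a conditional distribution $F(x_X\mid x_W)$. Let its error be $e=\|R_WF-R_{W\cup X}\|$. Write $W_D=(W\cap D)\cup B$, and let $F_D$ and $e_D$ belong to the child for $D$. Compare these four distributions on $W\cup B\cup X$:

$$
\begin{aligned}
&R_W\,\mu(x_{B\setminus W}\mid x_W)\prod_DF_D,\qquad &&R_{W\cup B}\prod_DF_D,\\
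&R_{W\cup B}\prod_DR(x_{X\cap D}\mid x_{W_D}),\qquad &&R_{W\cup B\cup X}.
\end{aligned}
$$

Different children create different nodes, so the first has marginal $R_WF$ on $W\cup X$.

The first two differ by at most $\|R_W-\mu_W\|+\|\mu_{W\cup B}-R_{W\cup B}\|\le2\omega$. Replacing one factor at a time shows that the second and third differ by at most $\sum_De_D$. The divergence of the fourth from the third is

$$\sum_DH(X\cap D\mid W_D)-H(X\mid W\cup B)=T_B(X\cup W)-T_B(W)\le\tau.$$

By Pinsker's inequality, $e\le2\omega+\sqrt{\tau/2}+\sum_De_D$. Summing over the calls gives

$$\|Q-R\|\le n\big(2\omega+\sqrt{\tau/2}\big)\le2n^3\sqrt\omega.$$

*The entropy.* For each call, put

$$\beta=I(X;V\setminus X\mid W)=H(X\mid W)-H(X\mid V\setminus X).$$

At the root, $\beta=0$. For the child with $X'=X\cap D$, let $Y=(W\cap D)\cup(V\setminus D)$. Then

$$H(X'\mid W_D)-H(X'\mid Y)\le I(D;V\setminus D\mid B)\le\tau.$$

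Since $Y\supseteq W\cup(X\setminus D)$, we also have

$$H(X'\mid Y)-H(X'\mid V\setminus X')\le I\big(X';V\setminus X\mid W\cup(X\setminus D)\big)\le\beta.$$

Adding these inequalities shows that $\beta$ grows by at most $\tau$ from a call to its child. So $\beta\le n\tau$ in every call.

The chain rule, together with $I(X\setminus B;B\setminus X\mid W\cup(X\cap B))\le\beta$, now gives

$$
\begin{aligned}
H(X\mid W)&\le H(X\cap B\mid W)+\beta+H(X\setminus B\mid W\cup B)\\
&\le H_\mu(X\cap B\mid W)+2\omega+n\tau+\sum_DH(X\cap D\mid W_D).
\end{aligned}
$$

Summing over the calls, we conclude that $H(R)\le\underline H+2n\omega+n^2\tau\le\underline H+6n^5\omega$. ■

## Appendix B. Proof of Lemma 12

Let $M$ be the zero-one matrix whose columns are indexed by the assignments to $V$. It has one row indicating each dataset row, and one row of ones, making at most $L$ rows. A non-negative vector $P$ is a probability function agreeing with the data exactly when $MP=MP^\dagger$.

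Put $y=P^\dagger-Q$, so that $\|My\|_1=\rho$. Let $O$ be a closed orthant containing $y$. The polyhedron $\{z\in O:Mz=My\}$ contains $y$ and contains no line. Hence $y=z+z'$, where $z$ is a convex combination of its vertices, $z'\in O$ and $Mz'=0$.

Each coordinate of $z$ lies between 0 and the corresponding coordinate of $y$. So $Q'=Q+z$ is non-negative, and $MQ'=MP^\dagger$.

The non-zero coordinates of a vertex correspond to $j\le L$ linearly independent columns of $M$. They therefore solve a non-singular $j\times j$ zero-one system whose right-hand side consists of entries of $My$. By Cramer's rule, each has absolute value at most $(j-1)!\,\rho$. Every vertex thus has $\ell_1$-norm at most $L!\,\rho$, and so does $z$. ■
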